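\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{\phi}}

\title{Convex Convergence of Tempered Fractional Gradient Descent: A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Naifar (arXiv:2504.18849) on Tempered Fractional Gradient Descent (TFGD). That theorem is false as stated, so it cannot be proved at full strength: a one-dimensional quadratic violates it for every order $0<\alpha<1$ and every tempering parameter $\lambda>0$. We give a short proof of a corrected theorem, with the same algorithm, assumptions, step size $1/L$ and $\mathcal{O}(1/K)$ rate. Two things change. The coefficient $d=(1-e^{-\lambda})^{-\alpha}$ becomes $2-1/d$, and the exponentially small remainder becomes an explicit term of order $1/K$. Both changes are necessary, and the new leading coefficient is optimal. The proof sums one standard inequality twice.
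\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient methods with memory move along a weighted sum of past gradients. Such a sum need not be a descent direction, so the usual analysis of gradient descent does not apply directly. Naifar \cite{naifar} proposed TFGD, in which the weights are fractional binomial coefficients damped by $e^{-\lambda j}$. For a convex $L$-smooth loss $\cL$ and step size $\eta=1/L$, the main result \cite[Theorem 4.1]{naifar} asserts that
\begin{equation}\label{eq:claim}
\frac1K\sum_{k=0}^{K-1}\bigl(\cL(\bt_k)-\cL^*\bigr)\le \frac{L\|\bt_0-\bt^*\|^2}{2dK}+\frac{C}{\lambda d}\,e^{-\lambda K},
\qquad d=(1-e^{-\lambda})^{-\alpha}.
\end{equation}
This inequality is false. The argument for it starts from an incorrect sum of the weights. Its last step also discards a positive multiple of $\|\bt_k-\bt^*\|^2$ and treats $\frac1K\sum_{k<K}e^{-\lambda k}$ as exponentially small.

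The closest earlier work is that of Ghadimi, Feyzmahdavian and Johansson \cite{gfj}. They proved an $\mathcal{O}(1/K)$ rate for the heavy-ball method, whose weights are $\beta^j$, when $\eta<2(1-\beta)/L$. Their proof shifts the iterate so that the momentum disappears, and our first step extends this shift to general weights. Summing the interpolation inequality \eqref{eq:interp} along a trajectory, and testing sharpness on a Huber function, follow Drori and Teboulle \cite{dt}. Our last-iterate bound uses a Lyapunov function of the kind built for delayed methods by Hannah and Yin \cite{hy} and Sun et al.\ \cite{shy}.

This paper makes two contributions:

1. \textbf{Corrected Convergence Theorem}: For all $\alpha$ and $\lambda$, TFGD with $\eta=1/L$ satisfies
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\bigl(\cL(\bt_k)-\cL^*\bigr)\le \frac{L\|\bt_0-\bt^*\|^2}{2(2-1/d)K}+\frac{3\alpha}{e^{\lambda}-1}\cdot\frac{\cL(\bt_0)-\cL^*}{K}
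\end{equation}
(Theorem \ref{thm:convex}). We know of no earlier valid proof of an $\mathcal{O}(1/K)$ rate for TFGD at this step size.

2. \textbf{Necessity of the Corrections}: Inequality \eqref{eq:claim} fails even if $C$ may depend on everything except $K$ (Theorem \ref{thm:false}). In \eqref{eq:main}, the leading coefficient cannot be lowered and the remainder cannot be made $o(1/K)$ (Theorem \ref{thm:sharp}). The stochastic rate asserted in \cite{naifar} fails as well (Theorem \ref{thm:stoch}).

\subsection*{Comparative Advantages}
\begin{itemize}
\item \textbf{Vs.\ the Original Argument} \cite{naifar}: We need no asymptotics of the weights, no truncation estimate and no recursive comparison of past iterates.
\item \textbf{Vs.\ the Heavy-Ball Analysis} \cite{gfj}: That analysis relies on a two-step recursion, which TFGD lacks. Ours uses only the sign, the sum and the first moment of the weights.
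\item \textbf{Vs.\ Caputo-Type Analyses}: Lee et al.\ \cite{lee} treat power-law weights under strong convexity and a bound on the ratio of past to current gradient norms. We assume neither.
\end{itemize}

Sections \ref{sec:prelim} and \ref{sec:assump} fix the setting, and Section \ref{sec:results} proves the results above. Section \ref{sec:impl} treats two other sets of weights that occur in \cite{naifar}. Section \ref{sec:num} evaluates the constants, and Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $0<\alpha<1$, $\lambda>0$, $q=e^{-\lambda}$ and $d=(1-q)^{-\alpha}>1$. Sequences are zero at negative indices.

\begin{definition}[Update Rule]\label{def:update}
A \emph{kernel} is a sequence $a_j\ge0$ with $a_0=1$ and $\sum_j ja_j<\infty$. Put
\[
s=\sum_{j\ge1}a_j,\qquad D=1+s,\qquad M=\sum_{j\ge1}ja_j .
\]
For a differentiable loss $\cL:\mathbb{R}^n\to\mathbb{R}$ and a step size $\eta>0$, the kernel defines the iteration
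\begin{equation}\label{eq:update}
\bt_{k+1}=\bt_k-\eta\sum_{j=0}^k a_jg_{k-j},\qquad g_k=\nabla\cL(\bt_k).
\end{equation}
\emph{TFGD} \cite[Definition 2.2]{naifar} is the case $a_j=\bigl|\binom{\alpha}{j}\bigr|q^j$.
\end{definition}

The formula in \cite{naifar} reads $|w_j|=\binom{\alpha}{j}$, although $\binom{\alpha}{2}<0$. We take absolute values, as the accompanying text prescribes.

\begin{definition}[Tail Operator]\label{def:tail}
Let $t_i=\sum_{j\ge i}a_j$ for $i\ge1$, so that $\sum_{i\ge1}t_i=M$. For a scalar or vector sequence $v$, put $(Tv)_k=\sum_{i\ge1}t_iv_{k-i}$.
\end{definition}

We have $(Tv)_0=0$. Since $t_1=s$ and $t_j-t_{j+1}=a_j$,
\begin{equation}\label{eq:tail}
(Tv)_{k+1}-(Tv)_k=sv_k-\sum_{j\ge1}a_jv_{k-j}.
\end{equation}

\section{Assumptions}\label{sec:assump}

\begin{assumption}[Lipschitz Smoothness]\label{as:smooth}
The gradient $\nabla\cL$ is $L$-Lipschitz, where $L>0$.
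\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
The loss $\cL$ is convex and attains its minimum $\cL^*$ at a point $\bt^*$.
\end{assumption}

These are the assumptions of \cite{naifar}, where the minimizer is implicit. We use them through the standard inequality \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:interp}
\cL(\bt)\ge\cL(\bp)+\langle\nabla\cL(\bp),\bt-\bp\rangle+\frac1{2L}\|\nabla\cL(\bt)-\nabla\cL(\bp)\|^2 .
\end{equation}
It holds because the convex $L$-smooth function $F=\cL-\langle\nabla\cL(\bp),\cdot\rangle$ is minimal at $\bp$, so that $F(\bp)\le F(\bt-\nabla F(\bt)/L)\le F(\bt)-\|\nabla F(\bt)\|^2/(2L)$.

We write $\Delta_k=\cL(\bt_k)-\cL^*$, $u_k=\|g_k\|^2$ and $R=\|\bt_0-\bt^*\|$.

\section{Main Results}\label{sec:results}

\begin{lemma}[Tempered Weight Sums]\label{lem:weights}
For TFGD,
\[
s=1-\frac1d<1,\qquad D=2-\frac1d<d,\qquad \frac{s}{1-s}\le\frac{M}{1-s}=\frac{\alpha}{e^\lambda-1}.
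\]
\end{lemma}
\begin{proof}
For $j\ge1$ the sign of $\binom{\alpha}{j}$ is $(-1)^{j-1}$, so the binomial series gives $s=1-(1-q)^\alpha$. Applying $q\,\partial_q$ gives $M=\alpha q(1-q)^{\alpha-1}$. Finally, $s\le M$ term by term, and $d+1/d>2$.
\end{proof}

\begin{theorem}[Failure of the Stated Bound]\label{thm:false}
Let $\cL(\theta)=L\theta^2/2$ on $\mathbb{R}$ and $\theta_0=1$. No constant $C$ makes \eqref{eq:claim} true for all $K$, whatever weights the update uses.
\end{theorem}
\begin{proof}
Multiply \eqref{eq:claim} by $K$ and keep only the term $k=0$ on the left:
\[
\frac L2\le\frac{L}{2d}+\frac{C}{\lambda d}Ke^{-\lambda K}.
\]
Letting $K\to\infty$ gives $d\le1$, a contradiction.
\end{proof}

\begin{theorem}[Convex Convergence]\label{thm:convex}
Suppose that Assumptions \ref{as:smooth}--\ref{as:convex} hold, $\eta=1/L$, and the kernel has $s<1$. Then for every $K\ge1$,
\begin{equation}\label{eq:general}
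\sum_{k=0}^{K-1}\Delta_k\le\frac{LR^2}{2D}+\frac{s+2M}{1-s}\,\Delta_0 .
\end{equation}
In particular, TFGD satisfies \eqref{eq:main} for all $0<\alpha<1$ and $\lambda>0$.
\end{theorem}
\begin{proof}
Put $U=\sum_{k<K}u_k$.

\emph{Step 1: Compare each iterate with the minimizer.} By \eqref{eq:update} and \eqref{eq:tail}, the vectors $z_k=\bt_k-\bt^*-\eta(Tg)_k$ satisfy $\|z_0\|=R$ and $z_{k+1}=z_k-\eta Dg_k$. Hence \eqref{eq:interp} with $(\bt,\bp)=(\bt^*,\bt_k)$ gives
\[
\Delta_k\le\langle g_k,\bt_k-\bt^*\rangle-\frac{u_k}{2L}
=\frac{\|z_k\|^2-\|z_{k+1}\|^2}{2\eta D}+\frac{\eta LD-1}{2L}\,u_k+\eta\sum_{i\ge1}t_i\langle g_k,g_{k-i}\rangle .
\]
Sum over $k<K$. By Cauchy--Schwarz, $\sum_{k<K}\langle g_k,g_{k-i}\rangle\le U$ for each $i$, so
\begin{equation}\label{eq:step1}
\sum_{k<K}\Delta_k\le\frac{R^2}{2\eta D}+\bigl(\eta L(D+2M)-1\bigr)\frac{U}{2L}.
\end{equation}
For $\eta=1/L$, the factor in parentheses is $s+2M$.

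\emph{Step 2: Compare each iterate with the next.} Apply \eqref{eq:interp} with $(\bt,\bp)=(\bt_k,\bt_{k+1})$. Because $\eta=1/L$, the terms $\langle g_{k+1},g_k\rangle$ cancel, and
\begin{equation}\label{eq:step2}
2L(\Delta_k-\Delta_{k+1})\ge u_k+u_{k+1}+2\sum_{j\ge1}a_j\langle g_{k+1},g_{k-j}\rangle\ge u_k-\sum_{j\ge1}a_ju_{k-j}.
\end{equation}
The second inequality uses $2\langle g_{k+1},g_{k-j}\rangle\ge-u_{k+1}-u_{k-j}$ and $s<1$. Summing over $k<K$ gives $2L\Delta_0\ge(1-s)U$.

Inserting this into \eqref{eq:step1} proves \eqref{eq:general}, and Lemma \ref{lem:weights} then gives \eqref{eq:main}.
\end{proof}

The corrected theorem is now proved. The remaining results complement it.

\begin{corollary}[Last Iterate]\label{cor:last}
Under Assumptions \ref{as:smooth}--\ref{as:convex}, TFGD with $\eta=1/L$ satisfies
\[
\Delta_K\le\frac1{K+1}\Bigl(\frac{LR^2}{2D}+\frac{4\alpha}{e^\lambda-1}\,\Delta_0\Bigr).
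\]
\end{corollary}
\begin{proof}
Let $E_k=\Delta_k+(Tu)_k/(2L)$. By \eqref{eq:tail} and \eqref{eq:step2}, $2L(E_k-E_{k+1})\ge(1-s)u_k\ge0$. Therefore
\[
(K+1)\Delta_K\le\sum_{k\le K}E_k\le\sum_{k\le K}\Delta_k+\frac{M}{2L}\sum_{k\le K}u_k\le\frac{LR^2}{2D}+\frac{s+3M}{1-s}\,\Delta_0,
\]
by \eqref{eq:general} and Step 2. Now apply Lemma \ref{lem:weights}.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\alpha$ and $\lambda$. Suppose that $A$ and $B$ are constants such that TFGD with $\eta=1/L$ satisfies
\[
\frac1K\sum_{k<K}\Delta_k\le\frac{ALR^2+B\Delta_0}{K}+o(1/K)
\]
on every problem obeying Assumptions \ref{as:smooth}--\ref{as:convex}, where the $o(1/K)$ term may depend on the problem. Then $A\ge\frac1{2D}>\frac1{2d}$. If $A=\frac1{2D}$, then $B\ge\frac{s+2M}{2D}>0$.
\end{theorem}
\begin{proof}
Take $L=1$ and the Huber loss, equal to $\theta^2/2$ for $|\theta|\le1$ and to $|\theta|-\frac12$ otherwise. Start at $\theta_0=R>1$, so that $\Delta_0=R-\frac12$. All gradients are at most $1$, so $\theta_{k+1}\ge\theta_k-(D-t_{k+1})$. Hence
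\[
\theta_k\ge R+M-Dk-\varepsilon_k,\qquad \varepsilon_k=\sum_{i>k}t_i,
\]
and $\sum_k\varepsilon_k<\infty$ because $a_j\le q^j$. Put $x=R+M-\frac12$. Since $\cL(\theta)\ge(\theta-\frac12)_+$, we have $\Delta_k\ge(x-Dk)_+-\varepsilon_k$. The trapezoidal rule overestimates the integral of a convex function, so $\sum_{k\ge0}(x-Dk)_+\ge\frac{x^2}{2D}+\frac x2$. Multiplying the hypothesis by $K$ and letting $K\to\infty$ now gives
\[
AR^2+B\bigl(R-\tfrac12\bigr)\ge\sum_{k\ge0}\Delta_k\ge\frac{R^2}{2D}+\frac{s+2M}{2D}\,R-\mathcal{O}(1),
\]
where the $\mathcal{O}(1)$ term does not depend on $R$. Let $R\to\infty$.
\end{proof}

In particular, deleting the term $k=0$ does not rescue \eqref{eq:claim}, since that amounts to $A=\frac1{2d}$ and $B=1$.

The second theorem of \cite{naifar}, Theorem 4.2 there, concerns noisy gradients $g_k+\xi_k$ and step sizes $\eta_k=\eta_0k^{-\alpha/2}$ for $k\ge1$. It asserts that $\mathbb{E}\Delta_k\le C_1k^{-\alpha}+C_2\sigma^2e^{-2\lambda k}$.

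\begin{theorem}[Failure of the Stated Stochastic Rate]\label{thm:stoch}
Let $\cL(\theta)=\theta^2/2$, and let the $\xi_k$ be independent and uniform on $\{-\sigma,\sigma\}$, with $\sigma>0$. For every $\eta_0>0$ and every fixed starting point, the sequence $k^\alpha\,\mathbb{E}\Delta_k$ is unbounded.
\end{theorem}
\begin{proof}
Write $\|X\|_2=(\mathbb{E}X^2)^{1/2}$. If the sequence is bounded, there is a constant $H$ with $\|\theta_k\|_2\le H\eta_k$ for all $k$. Since the kernel is summable, $b_k=\sum_ja_j\theta_{k-j}$ then satisfies $\|b_k\|_2\to0$. Fix $m\ge1$ and add $m$ consecutive updates:
\[
\sum_{i=k}^{k+m-1}\eta_i\sum_{j=0}^ia_j\xi_{i-j}=\theta_k-\theta_{k+m}-\sum_{i=k}^{k+m-1}\eta_ib_i .
\]
The $\xi_i$ are orthogonal, and each of $\xi_k,\dots,\xi_{k+m-1}$ has coefficient at least $\eta_{k+m}$ on the left. Thus $\sigma\sqrt m\,\eta_{k+m}\le(2H+o(1))\eta_k$ as $k\to\infty$. It follows that $\sigma\sqrt m\le2H$ for every $m$, which is impossible.
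\end{proof}

\section{Implementation}\label{sec:impl}

Two further kernels are identified with TFGD in \cite{naifar}, although they differ from it. Both have a generating function of the form
\begin{equation}\label{eq:other}
G(w)=\sum_{j\ge0}a_jw^j=(1-qw)^{-\nu}.
\end{equation}
\begin{itemize}
\item \textbf{The case $\nu=1$} is the implemented recursion $S_k=g_k+qS_{k-1}$ of \cite[Lemma 5.1]{naifar}. This is the heavy-ball method, and it does not depend on $\alpha$.
\item \textbf{The case $\nu=\alpha$} is the kernel summed in \cite[Lemma 4.1]{naifar}. It has $D=d$.
\end{itemize}
Theorem \ref{thm:false} refutes \eqref{eq:claim} for both. Theorem \ref{thm:convex} applies to both when $D=(1-q)^{-\nu}<2$, and for $\nu=\alpha$ it then has exactly the leading term of \eqref{eq:claim}. Moreover, the derivation of \eqref{eq:step1} used neither $s<1$ nor $\eta=1/L$. Every kernel therefore satisfies
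\[
\frac1K\sum_{k<K}\Delta_k\le\frac{R^2}{2\eta DK}\qquad\text{whenever}\quad \eta\le\frac1{L(D+2M)} .
\]

At $\eta=1/L$, the kernels \eqref{eq:other} do need a restriction on their parameters. Heavy-ball cycles are known \cite{lrp,gtd}, including cycles reached from zero velocity \cite{liu}. The next proof adapts the roots-of-unity cycles of Goujaud et al.\ \cite{gtd}, and uses a third coordinate to enter the cycle from an empty history.

\begin{lemma}[Non-Convergence for the Other Kernels]\label{lem:cycle}
If $\nu\le1$ and $q<1$ are both close enough to $1$, there are a loss on $\mathbb{R}^3$ obeying Assumptions \ref{as:smooth}--\ref{as:convex} with $L=1$, and a starting point, such that the kernel \eqref{eq:other} with $\eta=1$ gives $\Delta_k\ge\frac12$ for all $k$.
\end{lemma}
\begin{proof}
We use these standard facts \cite{moreau}. If $h$ is a finite convex function, its envelope $\cL(\bt)=\min_{\bp}\{h(\bp)+\frac12\|\bt-\bp\|^2\}$ is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $h$. Also, $\nabla\cL(\bt)=g$ whenever $g\in\partial h(\bt-g)$.

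Identify $\mathbb{R}^3$ with $\mathbb{C}\times\mathbb{R}$, with the real inner product. Let $\zeta=e^{\mathrm{i}\pi/4}$ and $c=G(\bar\zeta)/(1-\zeta)$. As $(\nu,q)\to(1,1)$ we have $c\to1/(2-\sqrt2)>1$, so we may assume that $c\neq1$ and $|\arg(c-1)|<\pi/8$. Run \eqref{eq:update} in $\mathbb{C}$ from $x_0=D/(1-\zeta)$ with prescribed gradients $\zeta^k$. This gives
\[
x_k=x_0-\sum_{j<k}a_j\frac{1-\zeta^{k-j}}{1-\zeta}=c\zeta^k+o(1).
\]
Thus $p_k=x_k-\zeta^k$ is bounded, and there is an integer $N\ge2$ such that
\begin{equation}\label{eq:active}
\langle\zeta^k,p_k\rangle=\max_m\,\langle\zeta^m,p_k\rangle\qquad(k\ge N).
\end{equation}

Next run \eqref{eq:update} in $\mathbb{R}$ from $y_0=0$ with prescribed gradients $\gamma_k=(N-k)_+$, and put $r_k=y_k-\gamma_k$. All $a_j$ are positive, so $r_k-r_{k+1}=\gamma_{k+1}+\sum_{j=1}^ka_j\gamma_{k-j}>0$. Define
\[
\psi_m(y)=\sum_{m\le i<N}\Bigl(y-\frac{r_i+r_{i+1}}2\Bigr),\qquad \delta=\min_{0\le i<N}\frac{r_i-r_{i+1}}2>0 .
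\]
The affine function $\psi_m$ has slope $\gamma_m$ and vanishes identically for $m\ge N$. At $y=r_k$, the $i$th summand is at least $\delta$ if $i\ge k$, and at most $-\delta$ if $i<k$. Hence $\psi_k(r_k)\ge\psi_m(r_k)+\delta$, unless $m=k$ or $m,k\ge N$.

Choose $Y>0$ with $Y^2\delta\ge2\sup_k|p_k|$, and let $\cL$ be the envelope of
\[
h(x,y)=\max_{m\ge0}\bigl\{\langle\zeta^m,x\rangle+Y^2\psi_m(y/Y)\bigr\}.
\]
Only finitely many distinct affine functions occur here. Those with $m\ge N$ show that $h\ge0$, and $h(0,y)=0$ for very negative $y$, so $\cL$ has a minimizer. By \eqref{eq:active} and the choice of $Y$, the index $m=k$ attains the maximum at $(p_k,Yr_k)$. Therefore $\nabla\cL(x_k,Yy_k)=(\zeta^k,Y\gamma_k)$, and $\bt_k=(x_k,Yy_k)$ is the trajectory of \eqref{eq:update} for $\cL$. Finally, \eqref{eq:interp} with $\bp=\bt^*$ gives $\Delta_k\ge u_k/2\ge\frac12$.
\end{proof}

\section{Application to the Breast Cancer Parameters}\label{sec:num}

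The classification experiment in \cite{naifar} takes $\alpha=0.6$ and $\lambda=0.5$. For TFGD these values give $d\approx1.750$ and $D\approx1.429$. The coefficient of $LR^2/K$ is about $0.286$ in \eqref{eq:claim}, whereas the optimal one is about $0.350$. With the latter, \eqref{eq:general} gives about $2.60$ as the coefficient of $\Delta_0/K$, against a lower bound of about $0.52$ from Theorem \ref{thm:sharp}. We have run no experiments and make no claim about the reported accuracies.

\section{Conclusion and Future Work}\label{sec:conc}

\begin{itemize}
\item \textbf{What Fails}: The convex and stochastic bounds stated in \cite{naifar} are false for every $\alpha$ and $\lambda$.
\item \textbf{What Holds}: TFGD with $\eta=1/L$ converges at rate $\mathcal{O}(1/K)$ for every $\alpha$ and $\lambda$, both on average and at the last iterate. For the average, the optimal coefficient of $LR^2/K$ is $1/(2D)$, where $D=2-(1-e^{-\lambda})^\alpha$.
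\end{itemize}

\textbf{Future Directions.} Two questions are not settled here:
\begin{itemize}
\item the best coefficient of $\Delta_0$ in \eqref{eq:general}, which for TFGD lies between $\frac{s+2M}{2D}$ and $\frac{s+2M}{1-s}$;
\item the exact set of $(\nu,q)$ for which the kernels \eqref{eq:other} converge at $\eta=1/L$.
\end{itemize}

\end{document}
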